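# Sustaining a Capability through Unboundedly Many Strategy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article is about sustainable capabilities in Updatable Strategy Logic (USL). A capability is sustainable if an agent can use it without losing it. USL expresses this with one nested update of a strategy, which is enough for goals about the next state. For longer goals the updates overlap, and we ask whether the agent can keep making them forever.

We show that this is undecidable on finite models with one agent. It is $\Pi^0_1$-complete for the single fixed goal $\mathbf X^{16}p$, and also for eight fixed goals of the form $\mathbf{XX}p_i$. Hence no USL sentence expresses it. On finite models where the agent's choices are closed under non-empty intersection, the problem is decidable for every finite set of LTL goals. If the choices are also closed under union, it coincides with a request-response game and is 2EXPTIME-complete.

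## 1 Introduction

In Strategy Logic [13], binding a strategy to an agent erases the one she was playing. Chareton, Brunel and Chemouil [4, 5] proposed USL, where a new binding is added to the previous ones. A strategy may leave several successors open, and an update narrows them. Their motivating notion is that of a *sustainable capability*, one that the agent still has after using it. For the goal $\varphi=\mathbf Xp$ they write it

$$\psi_1:=\langle\!\langle x\rangle\!\rangle(a\triangleright x)\,\Box\,\langle\!\langle y\rangle\!\rangle(a\triangleright y)\,\varphi .$$

This formula mentions a single update. It does the intended job because a commitment to $\mathbf Xp$ is over before the next one is made.

Now take $\varphi=\mathbf{XX}p$, and a structure with two states $s_0,s_1$ in which $p$ holds only at $s_1$. At $s_0$, the agent may choose $\{s_0\}$, $\{s_1\}$ or $\{s_0,s_1\}$. At $s_1$, her only choice is $\{s_0\}$. Formula $\psi_1$ is true: she first leaves everything open, and can then reach $s_1$ in exactly two steps from either state. Yet one step after committing to $\mathbf{XX}p$ she cannot do so again, since $p$ never holds twice in a row. A second nested update detects this:

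$$\psi_2:=\langle\!\langle x\rangle\!\rangle(a\triangleright x)\,\Box\,\langle\!\langle y\rangle\!\rangle(a\triangleright y)\big(\varphi\wedge\mathbf X\Box\,\langle\!\langle z\rangle\!\rangle(a\triangleright z)\,\varphi\big).$$

How many nested updates must be examined before the capability can be called sustainable? One might expect two or three to suffice for goals that look two steps ahead, since older commitments have been fulfilled. We show that no computable function of the model bounds this number. A fulfilled commitment is still bound to the agent, and it still restricts the updates made on top of it. The tree of all possible sequences of updates can therefore serve as an unbounded memory.

Our results for finite models are the following.

| Choices of the agent | Goals | Sustainability |
|---|---|---|
| arbitrary | about the current and next state | expressible with one update (Prop. 1) |
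| arbitrary | $\mathbf{XX}p_1,\dots,\mathbf{XX}p_8$, or $\mathbf X^{16}p$ alone | $\Pi^0_1$-complete (Prop. 2), not expressible in USL (Prop. 3) |
| closed under non-empty intersection | LTL | decidable (Prop. 4) |
| also closed under union | LTL | 2EXPTIME-complete (Prop. 5) |

Model checking is decidable for USL [5] and for the related logics of strategy refinement [6, 10]. In these logics, the formula bounds the number of nested refinements. To our knowledge, the unbounded problem has not been studied, apart from the next-state goals of [4, 5].

Sect. 2 defines sustainability. Sect. 3 compares it with USL and proves undecidability. Sect. 4 treats the two decidable classes.

## 2 Syntax and semantics

We use the Non-deterministic Alternating Transition Systems (NATS) of [4]. Only one agent $a$ is ever bound. We assume that her choices are non-empty and contain only possible successors, so that the other agents play no role.

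**Definition 1.** A *model* consists of a finite set $M$ of states, a valuation $v$, and for each state $s$ a non-empty family $\mathit{Ch}(s)$ of non-empty subsets of $M$, called *choices*. A *track* is a finite sequence of states in which each state belongs to a choice at the previous one. A *path* is an infinite such sequence. A *strategy* $\sigma$ maps each track $\tau$ to a choice $\sigma(\tau)\in\mathit{Ch}(\mathit{last}(\tau))$.

In USL, an update that contradicts the earlier ones is ignored. So we write $c\sqcap d$ for $c\cap d$ if this set is non-empty, and for $c$ otherwise. A *context* is a sequence of strategies $\chi=\sigma_0\dots\sigma_k$, and

$$\chi(\tau)=(\cdots(\sigma_0(\tau)\sqcap\sigma_1(\tau))\cdots)\sqcap\sigma_k(\tau).$$

The set $\mathit{out}(\chi,\tau)$ consists of the paths that extend $\tau$ and follow $\chi$ from then on. For a fresh variable $x$, formula $\langle\!\langle x\rangle\!\rangle(a\triangleright x)\psi$ holds at $(\chi,\tau)$ iff there is a strategy $\sigma$ such that every path of $\mathit{out}(\chi\sigma,\tau)$ satisfies $\psi$, in context $\chi\sigma$, at the last position of $\tau$. This is the semantics of [4], except that we keep the history instead of translating the strategies.

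Let $\Phi$ be a finite set of LTL formulas, called *goals*. With pairwise distinct variables, put

$$\theta_0:=\top,\qquad \theta_{k+1}:=\bigwedge_{\varphi\in\Phi}\langle\!\langle x_{k+1}\rangle\!\rangle(a\triangleright x_{k+1})(\varphi\wedge\mathbf X\Box\,\theta_k),\qquad \mathrm{Sus}_k(\Phi):=\langle\!\langle x\rangle\!\rangle(a\triangleright x)\,\Box\,\theta_k .$$

Then $\mathrm{Sus}_1(\{\mathbf Xp\})$ and $\mathrm{Sus}_1(\{\mathbf Xp,\mathbf X\neg p\})$ are the sustainable capability and the sustainable control of [4]. The nesting follows that of the formulas $\Gamma_i$ in [4], with updating binders in place of revoking ones. We study the greatest fixed point of this recursion.

**Definition 2 (Sustainability).** A set $Z$ of pairs $(\chi,\tau)$ is *stable* if, for all $(\chi,\tau)\in Z$ and $\varphi\in\Phi$, there is a strategy $\sigma$ such that for every $\pi\in\mathit{out}(\chi\sigma,\tau)$:

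- $\pi$ satisfies $\varphi$ at the last position of $\tau$;
- $(\chi\sigma,\tau')\in Z$ for every prefix $\tau'$ of $\pi$ longer than $\tau$.

The agent *sustains* $\Phi$ at $s$ if there are a strategy $\sigma$ and a stable set that contains $(\sigma,\tau)$ for every prefix $\tau$ of a path in $\mathit{out}(\sigma,s)$.

It is convenient to consider all sequences of updates at once.

**Definition 3 (Threads and plans).** A *thread* is a finite sequence of *requests* $u=(t_1,\varphi_1)\dots(t_k,\varphi_k)$, with $0\le t_1<\dots<t_k$ and $\varphi_i\in\Phi$. It is *born* at time $t_k$ and its goal is $\varphi_k$. Threads form a tree under the prefix order. Its root $\varepsilon$ is born at time $0$ and has no goal.

A *plan* gives a strategy $\sigma_u$ to each thread. The *value* of a thread is defined by $c_\varepsilon(\tau)=\sigma_\varepsilon(\tau)$ and $c_u(\tau)=c_{u'}(\tau)\sqcap\sigma_u(\tau)$, where $u'$ is the parent of $u$.

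A thread $u$ is *alive* along a track or path $s_0s_1\dots$ that reaches its birth time if, for each prefix $w$ of $u$, every step from the birth of $w$ onwards satisfies $s_{j+1}\in c_w(s_0\dots s_j)$. A plan is *winning for* $u$ from $s$ if every path from $s$ along which $u$ is alive satisfies the goal of $u$ at the birth time of $u$. It is *winning* if it is winning for all threads.

Values are non-empty and shrink from parent to child. In particular, a thread that is alive along a track is alive along some path extending it.

**Lemma 1.** *The agent sustains $\Phi$ at $s$ iff there is a winning plan from $s$. Formula $\mathrm{Sus}_k(\Phi)$ holds at $s$ iff some plan is winning for all threads of length at most $k$.*

*Proof.* Given a winning plan, take the pairs $(\sigma_\varepsilon\dots\sigma_u,\tau)$ such that $u$ is alive along $\tau=s_0\dots s_n$ and is either the root or born before $n$. They form a stable set, the witness for $\varphi$ being $\sigma_{u\cdot(n,\varphi)}$.

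Conversely, let $\sigma_\varepsilon$ be the strategy of Definition 2, and define the plan by induction on threads. Consider $u\cdot(n,\varphi)$ and a track $\tau=s_0\dots s_n$ along which $u$ is alive. The witnesses already selected along $\tau$ for the prefixes of $u$ form a context $\chi$ with $(\chi,\tau)$ in the stable set. Select a witness for this pair and $\varphi$, and let $\sigma_{u\cdot(n,\varphi)}$ copy it on $\tau$ and its extensions. The resulting plan is winning.

Stopping both constructions at depth $k$ proves the second statement. ∎

## 3 Comparison with USL

We first check that Definition 2 agrees with [4] on the goals considered there.

**Proposition 1.** *If every goal is a Boolean combination of formulas $p$ and $\mathbf Xp$ with $p$ atomic, then the agent sustains $\Phi$ at $s$ iff $\mathrm{Sus}_1(\Phi)$ holds at $s$.*

*Proof.* One direction follows from Lemma 1. Suppose that $\mathrm{Sus}_1(\Phi)$ holds, with first strategy $\sigma$. For each track $\tau$ following $\sigma$ and each goal $\varphi$, there is a choice $d$ such that all successors in $\sigma(\tau)\sqcap d$ fulfil $\varphi$. Let the root play $\sigma$. Let every other thread play such a $d$ at its birth, and $\sigma$ afterwards. When a thread is born, its parent has value $\sigma(\tau)$, so its own value is $\sigma(\tau)\sqcap d$. This plan is winning. ∎

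**Lemma 2.** *Suppose that $\mathbf X$ is the only temporal operator in $\Phi$. Then the agent sustains $\Phi$ at $s$ iff all the formulas $\mathrm{Sus}_k(\Phi)$ hold at $s$. This property is in $\Pi^0_1$.*

*Proof.* Plans form a product of finite sets, with one factor for each thread and track. Being winning for a given thread is a decidable condition on finitely many computable coordinates. By compactness, there is no winning plan iff finitely many of these conditions are jointly unsatisfiable. Both claims follow. ∎

Here is the main result.

**Proposition 2.** *Let $\Phi$ be either $\{\mathbf{XX}p_1,\dots,\mathbf{XX}p_8\}$ or $\{\mathbf X^{16}p\}$. Given a finite one-agent model and a state, deciding whether the agent sustains $\Phi$ is $\Pi^0_1$-complete.*

By Lemma 2, only hardness remains. We make the living threads store the contents of a queue. Each thread adds at most one restriction to those of its parent, and this lets the model test that two threads are adjacent.

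### Queue machines

Fix an alphabet $\Sigma$ of four letters. A *queue machine* has finitely many control states, of three kinds:

- a *push* state appends a given letter and moves to a given state;
- a *read* state removes the first letter $\beta$, appends a letter $\gamma_\beta$ and moves to a state $q_\beta$;
- a *halting* state stops the machine.

The machine starts in a push state with an empty queue, so the queue is never empty afterwards. We require that the four states $q_\beta$ of a read state be distinct, and that the run never append the same letter twice in a row.

Non-halting is $\Pi^0_1$-hard for these machines. Indeed, with two letters they simulate a Turing machine in the usual way: they cycle through a block encoding of the tape, keep a bounded window in the control, and use pushes to insert blanks. The two requirements are then met by duplicating states and by pairing each appended bit with the parity of the number of earlier appends.

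We represent the queue by a word $W=\#^h\cdot(\text{queue})$ with $h\ge1$. Reading overwrites the first letter of the queue with $\#$.

### Rounds and marks

We use eight *types*, identified with $1,\dots,8$: the five letters of $\Sigma\cup\{\#\}$, and three symbols $E,L,S$ (end, limb, spine).

We build a model for the goals $\mathbf{XX}p_i$. There, a *round* is one step, and a thread with goal $\mathbf{XX}p_i$ has type $i$.

The model for $\mathbf X^{16}p$ is obtained from it by replacing each state $s$ with a line $(s,1),\dots,(s,8)$. Atom $p$ holds at $(s,i)$ iff $p_i$ holds at $s$. For $i<8$, the only choice at $(s,i)$ is $\{(s,i+1)\}$. The choices at $(s,8)$ are the sets $d\times\{1\}$ with $d\in\mathit{Ch}(s)$. There, a round is the traversal of a line, and a thread born at $(s,i)$ has type $i$.

In both models, a thread of type $i$ born in round $r$ requires $p_i$ at the state of round $r+2$. A thread of type $i$ has the *mark* "new $i$" in the round of its birth and "old $i$" in the next round. Later it is unmarked, as the root always is.

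When the choice of a round is made, every living thread that is not new has a living new child of each type. In the second model, new threads may also have new children. The proof below covers both models.

### Gadgets

A *gadget* is a finite rooted tree together with a *target* state. Each node is *live* or *dead*, and *admits* some marks. We write ${\downarrow}z$ for the set of ancestors of $z$, including $z$. A *chain* is a non-empty set of pairwise comparable nodes. A chain $C$ admits a mark if ${\downarrow}z\subseteq C$ for some node $z$ that admits it.

For each chain $C$, the gadget has two private states $e_C$ and $e'_C$. Atom $p_i$ holds at $e_C$ iff $C$ admits old $i$, and at $e'_C$ iff $C$ admits new $i$. The only successor of $e_C$ is $e'_C$. The only successor of $e'_C$ is a sink where all atoms hold. Each node $z$ provides the choice

$$d_z=\{e_C : z\in C\}\ \cup\ \{\text{the target, if } z \text{ is live}\}.$$

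The tree is built from *core* nodes, which are all live. Each core node $z$ comes with two sets of types, $D(z)$ and $K(z)$, and receives four auxiliary descendants:

| Node | Parent | Status | Admits |
|---|---|---|---|
| $\mathsf{keep}_z$ | $z$ | live | all new marks |
| $\mathsf{keep}'_z$ | $\mathsf{keep}_z$ | dead | nothing |
| $\mathsf{drop}_z$ | $z$ | dead | old $i$ for $i\in D(z)$, and new $i$ for $i\notin K(z)$ |
| $\mathsf{drop}'_z$ | $\mathsf{drop}_z$ | dead | all new marks |

There are three kinds of gadgets.

- **Start.** The only core node is $z_0$, with $D(z_0)=\emptyset$ and $K(z_0)=\{E,L,S\}$.
- **Push $\gamma$.** The root $z_0$ is the only *zone*. It has a child $[z_0,b]$ for each $b\in\Sigma\cup\{\#\}$.
- **Read $\beta$, append $\gamma$.** There are three zones: the root $z_0$, its child $z_1$, and the child $z_2$ of $z_1$. Zone $z_0$ has a child $[z_0,\#]$. Zone $z_1$ has a child $[z_1,\beta]$. Zone $z_2$ has a child $[z_2,b]$ for each $b\in\Sigma$.

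In push and read gadgets, the last zone, written $z_*$, has two more core children $z_L$ and $z_S$. They admit old $L$ and old $S$ respectively. No other core node admits a mark. The sets $D$ and $K$ in these gadgets are as follows.

| Core node | $D$ | $K$ |
|---|---|---|
| $z_*$ | $\{E\}$ | $\emptyset$ |
| other zones | $\emptyset$ | $\emptyset$ |
| $[z_1,\beta]$ | $\{\beta\}$ | $\{\#\}$ |
| other nodes $[z,b]$ | $\{b\}$ | $\{b\}$ |
| $z_L$ | $\emptyset$ | $\{\gamma\}$ |
| $z_S$ | $\emptyset$ | $\{E,L,S\}$ |

The *control states* of the model are those of the machine, together with $q_{\rm start}$ and $q_\#$. Exactly $p_L$ and $p_S$ hold at control states.

- The initial state $q_{\rm start}$ has the start gadget, with target $q_\#$.
- State $q_\#$ has the gadget "push $\#$", whose target is the initial state of the machine.
- A push state has the corresponding push gadget, whose target is its next state.
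- A read state has four gadgets "read $\beta$, append $\gamma_\beta$", with targets $q_\beta$.
- A halting state has no gadget and loops.

The choices at a non-halting control state are all the sets $d_z$ of its gadgets.

### Effect of a winning plan on a gadget

Fix a plan and a round at a non-halting control state. The root thread selects a choice from one gadget. Choices from the other gadgets are disjoint from it, and are ignored.

For a living thread $u$, let $N_u$ be the set of nodes $z$ such that $d_z$ is played, and not ignored, by $u$ or an ancestor of $u$. Then $c_u=\bigcap_{z\in N_u}d_z$. The set $N_\varepsilon$ is a singleton, and each child adds at most one node to the set of its parent.

Say that $u$ *survives* if the target belongs to $c_u$, that is, if all nodes of $N_u$ are live. Ancestors of a survivor survive. We have:

- **(A)** If $N_u$ is not a chain, then $c_u$ contains only the target, so $u$ and its living descendants survive. In particular, if $N_u$ contains a dead node, it is a chain.

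Suppose now that the plan is winning. Then:

- **(B)** If $u$ is marked and $N_u$ is a chain, then $N_u$ admits the mark of $u$. This is because $e_{N_u}\in c_u$.
- **(C)** If $u$ is old and its type is neither $L$ nor $S$, then $N_u$ is a chain. Otherwise $u$ would survive, and its goal would fail at the target.
- **(D)** If $u$ is not new, $N_u={\downarrow}z$ for a core node $z$, and $i\in K(z)$, then the new child $w$ of $u$ of type $i$ survives.

To prove (D), we may assume by (A) that $N_w$ is a chain. Core nodes admit no new mark. So by (B), $w$ adds a child of $z$ that admits new $i$. The only such child is $\mathsf{keep}_z$, which is live.

**Definition 4.** A *comb* for a word $W=b_0\dots b_{m-1}$ is a set of living threads consisting of:

- unmarked threads $u_0=\varepsilon,u_1,\dots,u_m$, each a child of the previous one;
- for each $j<m$, an unmarked child $w_j$ of $u_j$, and an old child of $w_j$ of type $b_j$;
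- three old children of $u_m$, of types $E$, $L$ and $S$.

**Lemma 3.** *Under a winning plan, the root is alive along the sequence of control states given by $q_{\rm start}$, $q_\#$ and the run of the machine. In each round from the second one on, the living threads include a comb for the current word $W$, which is empty at $q_\#$.*

*Proof.* Consider the first round, and a new child $w$ of the root of type $E$, $L$ or $S$. The set $N_w$ has at most two nodes. If it is a chain, then by (B) it is $\{z_0,\mathsf{keep}_{z_0}\}$. If not, (A) applies. In both cases $w$ survives, which gives a comb for the empty word.

Now consider a later round at a non-halting state, with a comb for $W$. Let $Z$ be the set of zones of the gadget selected by the root.

*The end of the comb.* By (C) and (B), the set of the old $E$-child of $u_m$ is a chain containing $Z\cup\{\mathsf{drop}_{z_*}\}$. Hence

$$N_{u_m}\subseteq Z\cup\{\mathsf{drop}_{z_*},\mathsf{drop}'_{z_*}\}.$$

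Suppose $N_{u_m}$ contained one of the last two nodes. By (A) and (B), the set of the old $L$-child would be a chain containing that node and $z_L$, which are incomparable. So $N_{u_m}\subseteq Z$. Since the $E$-child adds only one node, $N_{u_m}=Z$. In particular, $N_{u_j}\subseteq Z$ for all $j$.

*Appending.* The set of the old $L$-child of $u_m$ is either not a chain or, by (B), equal to ${\downarrow}z_L$. By (A) or (D), its new child of type $\gamma$ survives. In the same way, the new children of types $E$, $L$ and $S$ of the old $S$-child survive.

*Copying.* Let $j<m$. By (C) and (B), the set of the old child of $w_j$ is a chain containing ${\downarrow}\mathsf{drop}_y$, for a node of the form $y=[z,b_j]$. Neither $y$ nor $\mathsf{drop}_y$ is a zone. So one of them is added by $w_j$ and the other by its child. It follows that $N_{u_j}={\downarrow}z$.

Suppose that $w_j$ adds $\mathsf{drop}_y$, and consider its new child whose type $i$ is the element of $K(y)$. By (A) and (B), the set of this child is a chain that contains $\mathsf{drop}_y$ and admits new $i$. It must therefore contain $y$, $\mathsf{drop}_y$ and $\mathsf{drop}'_y$. But it has at most two nodes outside ${\downarrow}z$, a contradiction.

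Hence $N_{w_j}={\downarrow}y$. By (D), the new child of $w_j$ of type $i$ survives.

*Reading.* Suppose the gadget reads $\beta$, and let $b_h$ be the first letter of the queue, so that $1\le h<m$. Say that $u_j$ is *at* $z$ if $N_{u_j}={\downarrow}z$. By the previous step, for $j<m$, the thread $u_j$ is at $z_0$ iff $b_j=\#$. Thus $u_{h-1}$ is at $z_0$ and $u_h$ is not. As $u_h$ adds at most one node, it is at $z_1$. Therefore $b_h=\beta$.

If $h+1<m$, then $b_{h+1}\ne b_h$, so $u_{h+1}$ is at $z_2$. So are all the later $u_j$, since the sets only grow. Hence the root has selected the correct gadget, and exactly the letter $b_h$ is overwritten by $\#$.

In the next round, the surviving new threads are old and the old ones are unmarked. Take the former $L$-child as $w_m$ and the former $S$-child as $u_{m+1}$. We obtain a comb for the next word. ∎

*Proof of Proposition 2.* Suppose that the machine halts and that there is a winning plan. By Lemma 3, the root is alive at the halting state. Its child of type $E$ born there stays alive forever and its goal fails. This is a contradiction.

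Suppose now that the machine does not halt. We define a plan under which, in each round after the first along the run, the living threads that are not new form exactly a comb for the current word. In each round we use the gadget of the actual next move. We place each living thread at a node $z$, and let it play $d_z$.

- In the first round, the root is placed at $z_0$. In a push gadget, all the $u_j$ are placed at $z_0$. In a read gadget, $u_j$ is placed at $z_0$, $z_1$ or $z_2$ according as $j<h$, $j=h$ or $j>h$.
- If $j<m$ and $u_j$ is at $z$, then $w_j$ is placed at $[z,b_j]$ and its old child at $\mathsf{drop}_{[z,b_j]}$.
- The old children $E$, $L$, $S$ of $u_m$ are placed at $\mathsf{drop}_{z_*}$, $z_L$, $z_S$ respectively.
- A new thread of type $i$ whose parent is at a core node $z$ is placed at $\mathsf{keep}_z$ if $i\in K(z)$, and at $\mathsf{drop}_z$ otherwise.
- A new thread whose parent is at $\mathsf{keep}_z$ or $\mathsf{keep}'_z$ is placed at $\mathsf{keep}'_z$. One whose parent is at $\mathsf{drop}_z$ or $\mathsf{drop}'_z$ is placed at $\mathsf{drop}'_z$.

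The root is at $z_0$, and every other thread is at the node of its parent or at a child of that node. So a thread $u$ placed at $z$ has $N_u={\downarrow}z$. By inspection, this chain admits the mark of $u$, if any, and hence so does every larger chain. The survivors are the threads placed at live nodes, and they form exactly a comb for the next word.

Let a thread of type $i$, born in round $r$, be alive along a path. There are four cases.

1. The state of round $r$ is not a control state. Then the state of round $r+2$ is the sink.
2. The state of round $r+1$ is some $e_C$. Then $C$ admits new $i$, and $p_i$ holds at $e'_C$.
3. The state of round $r+2$ is some $e_C$. Then $C$ admits old $i$, and $p_i$ holds at $e_C$.
4. The state of round $r+2$ is a control state. Then the thread survived while old, so $i\in\{L,S\}$.

In each case its goal is fulfilled, so the plan is winning. ∎

The plan just built never makes a contradictory update, provided that threads which are not alive copy their parent. So the result also holds if such updates are forbidden instead of ignored.

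**Proposition 3.** *Let $\Phi$ be either set of Proposition 2. No USL sentence expresses, over finite one-agent models, that the agent sustains $\Phi$. Moreover, there is no computable $f$ such that $\mathrm{Sus}_{f(|M|)}(\Phi)$ implies sustainability in all these models.*

*Proof.* Either would make sustainability decidable, because USL model checking is decidable on finite models. This is proved in [5] for the version with multi-strategies. For NATS, a strategy is a labelling of the regular tree of tracks by a finite alphabet. The list of active bindings at a subformula is determined by its position in the sentence. So the semantic clauses translate into monadic second-order logic on that tree, and Rabin's theorem [16] applies. ∎

## 4 Models with closed choices

A model is *$\cap$-closed* if each $\mathit{Ch}(s)$ is closed under non-empty intersection. It is *$\cap\cup$-closed* if each $\mathit{Ch}(s)$ is also closed under union.

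Both classes arise from concurrent games in which states record the last actions played. An agent who may select any non-empty set of her actions gives a $\cap\cup$-closed model. A coalition that selects one such set per member, seen as a single agent, gives a $\cap$-closed model.

In a $\cap$-closed model, every value is itself a choice. Several updates can then be made in one, and the length of a comb no longer matters.

**Proposition 4.** *Given a finite $\cap$-closed model, a state and a finite set $\Phi$ of LTL goals, it is decidable whether the agent sustains $\Phi$.*

*Proof.* Take a deterministic parity automaton for each goal $\varphi$, with initial state $\iota_\varphi$. Let $Q$ be the disjoint union of their state sets, and $\delta$ their transition function. For $P\subseteq Q$, let $\mathcal L(P)$ be the set of words accepted from every state of $P$. For a letter $\alpha$ and a word $w$,

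$$\alpha w\in\mathcal L(P)\iff w\in\mathcal L(\delta(P,\alpha)).\tag{1}$$

*Summaries.* A *summary* is a finite rooted tree labelled by subsets of $Q$, in which the label of a child contains that of its parent. We use two reduction steps:

- **(R1)** contract a child into its parent if they have the same label;
- **(R2)** identify two isomorphic subtrees whose roots are siblings.

Each step maps every node to a node with the same label, and preserves the weak ancestor order. A summary to which no step applies is *reduced*. It has height at most $|Q|$, so there are finitely many reduced summaries up to isomorphism. Fix a procedure that reduces any summary.

*A finite game.* A position is a state $s$ together with a reduced summary. Initially, the summary is a single node labelled $\emptyset$. A turn has three phases.

1. For each goal $\varphi$, each node with label $P$ gets a new child labelled $P\cup\{\iota_\varphi\}$.
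2. The agent gives each node a choice in $\mathit{Ch}(s)$, included in the choice of its parent.
3. The opponent picks the next state $s'$ in the choice of the root. Nodes whose choice omits $s'$ are deleted. Each label $P$ becomes $\delta(P,v(s))$, and the tree is reduced.

A *trace* follows a node through its successive images, for as long as it is not deleted. The agent wins a play along a path $\pi$ if, for every infinite trace that starts in a turn $n$ at a node labelled $P$, the word $v(\pi_n)v(\pi_{n+1})\dots$ belongs to $\mathcal L(P)$.

A Büchi automaton can guess a trace that violates this condition. So the condition is $\omega$-regular, and the winner is computable [3]. We show that the agent wins iff there is a winning plan.

*From the game to a plan.* Fix a winning strategy. A track that follows it determines a partial play. Map the root thread to the root. Map a thread $u\cdot(n,\varphi)$, at its birth, to the new $\varphi$-child of the node of $u$. Afterwards let it follow the trace of that node.

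Let each living thread play the choice of its node. These choices shrink along threads, so they are the values. A thread that is alive forever follows an infinite trace whose first label contains $\iota_\varphi$, where $\varphi$ is its goal. Hence the plan is winning.

*From a plan to the game.* Fix a winning plan, and number the threads by natural numbers. The agent annotates the nodes with pairwise distinct living threads, so that:

- the root is annotated by $\varepsilon$, and the annotation of a child extends that of its parent;
- the label of a node annotated by $u$ is the set of current automaton states of the requests in $u$.

In turn $n$, the new $\varphi$-child of a node annotated by $u$ is annotated by $u\cdot(n,\varphi)$. The agent gives each node the value of its annotation. This is legal because the model is $\cap$-closed.

In a step (R1), she keeps the annotation of the parent. In a step (R2), she keeps all the annotations of the subtree whose root has the smaller number. Both invariants are preserved.

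The *rank* of a node is the list of the numbers of the annotations on the branch from the root to that node. Order the lists by length, then lexicographically. This is a well-order. Step (R1) shortens the ranks in the subtree of the contracted child. Step (R2) lowers, lexicographically, the ranks in the subtree whose annotations are discarded. No other rank changes.

So the rank is eventually constant along an infinite trace, and so is the annotation $u$. The thread $u$ and its ancestors are alive along $\pi$, so their goals are fulfilled. Thus in every late enough turn, the remaining word belongs to $\mathcal L(P)$ for the current label $P$. By (1), this also holds in the first turn of the trace. ∎

This algorithm is non-elementary. It can be replaced by an elementary one when unions are available.

In the *request game*, each turn $n$ has three moves. The opponent announces $r_n\in\Phi\cup\{\top\}$. The agent picks a choice at the current state. The opponent picks a successor in it. The agent wins if the resulting path satisfies $r_n$ at position $n$, for all $n$.

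Her moves in this game may depend on all the requests so far. In USL, by contrast, a strategy that is already bound cannot depend on later requests.

**Proposition 5.** *In a finite $\cap\cup$-closed model, the agent sustains a finite set $\Phi$ of LTL goals iff she wins the request game. Deciding this, with the model and the goals as input, is 2EXPTIME-complete.*

*Proof.* Given a winning plan, the agent plays the value of the thread that lists the requests from $\Phi$ made so far. This value is a choice. All these threads stay alive, so she wins.

Conversely, let $g$ be a winning strategy in the request game. Call $\rho=r_0\dots r_n$ *compatible* with $\tau=s_0\dots s_n$ if $s_{j+1}\in g(s_0\dots s_j,r_0\dots r_j)$ for all $j<n$. This condition does not involve $r_n$.

We attach a sequence $\rho_u$ to each thread at its birth, depending on the track so far. The sequence $\rho_\varepsilon$ is empty. Let $R_u(\tau)$ be the set of extensions of $\rho_u$ compatible with $\tau$, and put

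$$\sigma_u(\tau)=\bigcup_{\rho\in R_u(\tau)}g(\tau,\rho).$$

When $u\cdot(n,\varphi)$ is born at $\tau$, its sequence is obtained by taking an element of $R_u(\tau)$ and replacing its last entry by $\varphi$. The result still extends $\rho_u$, which has at most $n$ entries.

By induction on time, $R_u(\tau)$ is non-empty while $u$ is alive, so $\sigma_u(\tau)$ is a choice. The sets $R_u(\tau)$ shrink from parent to child, so $\sigma_u(\tau)$ is the value of $u$. If $u$ is alive along a path, König's lemma gives an infinite extension of $\rho_u$ compatible with that path. As $g$ is winning, the goal of $u$ is fulfilled.

The request game is an LTL game of polynomial size, and LTL games are 2EXPTIME-complete [14, 17]. They are already hard on turn-based graphs of out-degree two, since the players of a realizability game can pick their bits one at a time.

For the lower bound, take such a game with objective $\psi$. At her own vertices, let the agent choose any non-empty set of successors. At the other vertices, give her only the set of all successors. Add a fresh initial state, the only one satisfying an atom $\mathit{init}$, whose single successor is the original initial vertex. This model is $\cap\cup$-closed. The agent wins its request game for the goal $\mathit{init}\to\mathbf X\psi$ iff she can enforce $\psi$. ∎

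## 5 Conclusion

In this article we studied capabilities that survive any number of uses. One update describes them for goals about the next state. Finitely many two-step goals already make them undecidable, and therefore inexpressible in USL. Decidability returns, for all LTL goals, when two coherent choices can always be combined into one.

Irrevocable strategies were studied in [1], where a strategy determines the agent's behaviour completely and leaves nothing to update. Goals that arrive during execution are the subject of live synthesis [9] and of incremental synthesis [7]. There, the running strategy is replaced by one that takes over its obligations. Our problem differs in that the earlier strategies stay in force, and that every future sequence of requests must be accommodated in advance.

The ancestors of a thread behave like players with hierarchical information, since each knows only the requests made up to its birth. Synthesis for a fixed number of such players is decidable [2, 15]. In our setting their number grows without bound. The summaries of Proposition 4 are inspired by the knowledge trees used for nested information [11]. The use of a fixed priority when merging them is borrowed from determinization constructions [12, 18].

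Two questions remain. We do not know whether the $\cap$-closed case admits an elementary algorithm. We also do not know the least $k$ for which sustaining the single goal $\mathbf X^kp$ is undecidable: it lies between $2$ and $16$. Fixed-point logics with changing contexts, such as the one in [8], suggest a further direction, namely to look for a decidable fixed-point extension of USL over $\cap$-closed models.

## References

[1] T. Ågotnes, V. Goranko, W. Jamroga. Alternating-time temporal logics with irrevocable strategies. TARK 2007.

[2] D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. arXiv:1506.03883.

[3] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.

[4] C. Chareton, J. Brunel, D. Chemouil. Towards an Updatable Strategy Logic. SR 2013. arXiv:1303.0795.

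[5] C. Chareton, J. Brunel, D. Chemouil. A logic with revocable and refinable strategies. *Information and Computation* 242, 2015.

[6] G. De Giacomo, B. Maubert, A. Murano. Nondeterministic strategies and their refinement in Strategy Logic. KR 2020.

[7] G. De Giacomo, Y. Lespérance, G. Parretti, F. Patrizi, M. Y. Vardi. Incremental LTLf synthesis. arXiv:2603.01201, 2026.

[8] T. Brihaye, A. Da Costa, F. Laroussinie, N. Markey. ATL with strategy contexts and bounded memory. LFCS 2009.

[9] B. Finkbeiner, F. Klein, N. Metzger. Live synthesis. ATVA 2021. arXiv:2107.01136.

[10] D. Griffith, E. L. Gunter. Strategy Logic extended with refinement, CGS, and nondeterminism. University of Illinois, 2012.

[11] R. van der Meyden. Common knowledge and update in finite environments. *Information and Computation* 140, 1998.

[12] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.

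[13] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM TOCL* 15(4), 2014.

[14] A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.

[15] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.

[16] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. AMS* 141, 1969.

[17] R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute of Science, 1992.

[18] S. Safra. On the complexity of ω-automata. FOCS 1988.
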